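# Counterfactual Forecasting under Sequential Policies: Oracle Normality and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unit-level counterfactual forecasts in a panel with autoregressive latent factors when treatments are assigned by an unknown sequential policy. Deb, Dwivedi and Basu (2025) proved an error bound and a central limit theorem for their estimator FOCUS, assuming that assignments are independent of the factors and the noise. Under feedback from past outcomes, FOCUS can be inconsistent. We construct a forecast that retains the rate $\min\{N,T\}^{-1/2}$ under every sequential policy with overlap. Our main result is a normal limit with oracle variance, in which the inverse Fisher information of the unknown noise law replaces the noise variance. Under a stability condition, it holds for policies that use the latent variables and, when the loadings have a density, for policies that use the observed outcomes of all units. The relative growth of $N$ and $T$ is unrestricted. For policies that may use both kinds of information, we prove that a normal limit at this rate is attainable if and only if $N/T\to0$.

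## 1. Introduction

In mobile health studies and online experiments, an algorithm decides whom to treat after looking at earlier outcomes. The analyst then wants to forecast how a given unit would respond to treatment in the future. The algorithm may pool data across units, and its assignment probabilities may not have been recorded.

Consider $N$ units and $T$ periods, with potential outcomes under treatment $w\in\{0,1\}$ given by
$$Y_{jt}(w)=\Lambda_j(w)^\top F_t(w)+\varepsilon_{jt},\qquad F_t(w)=A(w)F_{t-1}(w)+\eta_t(w).$$
For one arm, the target is the conditional mean $\Lambda_i^\top A^hF_T$ of unit $i$ at horizon $h$. Deb, Dwivedi and Basu (2025), henceforth DDB, estimate it by principal components followed by an autoregression. Their Thms. 4.1 and 4.2 give the rate $\delta^{-1}$, where $\delta=\min\{\sqrt N,\sqrt T\}$, and asymptotic normality. They require assignments to be independent of the factors and the noise, and leave sequential policies open.

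Feedback creates a specific obstacle to inference. Each estimated loading has an error of order $T^{-1/2}$. These errors normally average out across units when $F_T$ is estimated. A sequential policy can instead select units whose errors point the same way, leaving a bias as large as the standard error. A rate-optimal forecast therefore need not give a valid confidence interval.

### 1.1 Related works

Inference for factor models with missing entries is developed by Bai and Ng (2021), Jin, Miao and Su (2021), and Xiong and Pelger (2023). Su and Wang (2025) and Su, Wang and Wang (2025) study least squares with selection on factors and loadings. The latter also show that alternating updates contract from a consistent start. The least squares part of our Thm. 4.2(b) is a forecasting counterpart of that work. Shen (2026) forecasts treated outcomes of never-treated units, assuming the noise is mean independent of all assignments.

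The closest work on sequential policies is Dwivedi et al. (2022). Their nearest-neighbor intervals for in-sample entries have width $\tilde O(T^{-1/4})$ when there are finitely many unit types. They also cover nonlinear models and decaying exploration, which we do not. Duan, Li and Xia (2024) give inference for matrix completion under a known $\epsilon$-greedy policy. Czarnowske and Stammann (2026) allow selection on past outcomes in fixed effects models.

Several of our tools have precedents. The initializer is a randomized version of the aggregated projections of Jacobs (2001) and Lei and Ross (2023), with instruments as in Madansky (1964). The correction step follows adaptive estimation (Stone, 1975; Bickel, 1982), using the score criterion of Cox (1985). The idea that averaging over a prior neutralizes data-dependent selection appears in Woodroofe (1989) and Dawid (1994); see also Du, Nair and Janson (2025). Our stability condition is in the spirit of Lai and Wei (1982).

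### 1.2 Our contributions

We give a polynomial-time forecast that uses no knowledge of the policy or the noise law. It has error $O_P(\delta^{-1})$ under every sequential policy with overlap (Thm. 4.1). Our main contribution is its distribution theory.

| Information available to the policy | Normal limit at rate $\delta^{-1}$ |
|---|---|
| Loadings and factors | Holds under stability, for all $N,T\to\infty$ (Thm. 4.2(b)) |
| Past outcomes, factors, and noisy proxies of the loadings | Holds under stability, for all $N,T\to\infty$ (Thm. 4.2(c)) |
| All of the above | Attainable if and only if $N/T\to0$ (Thms. 4.2(a) and 4.3) |

The second row rests on the following fact: when the loadings have a density, a policy that sees only data cannot select on their *efficient scores* to first order. Estimating the noise score therefore removes the selection bias. It also lowers the variance, so the result improves on DDB even when entries are missing completely at random.

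**Organization.** Sec. 2 gives the model, Sec. 3 the estimator and Sec. 4 the results. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms. Averages over units, periods and observed cells are $\operatorname{avg}_j$, $\operatorname{avg}_t$ and $\operatorname{avg}_{\rm obs}$. For a matrix $a$ with rows indexed by units or periods, $\|a\|_p=(\operatorname{avg}_j|a_j|^p)^{1/p}$ and $\|a\|=\|a\|_2$. Limits are along any sequence with $N,T\to\infty$. The rank $r$ is fixed and known. The distributions and $A$ are fixed, while the policy may change with $(N,T)$. Positive constants $c,C$ may change between lines.

## 2. Problem set-up

### 2.1 Dynamic latent factors and sequential policies

Fix one arm. We observe $W_{jt}\in\{0,1\}$ and, when $W_{jt}=1$, the outcome $Y_{jt}=\Lambda_j^\top F_t+\varepsilon_{jt}$.

**Assumption 1 (Factors).** The process $F_t=AF_{t-1}+\eta_t\in\mathbb R^r$ is stationary, with spectral radius $\rho(A)<1$. The $\eta_t$ are i.i.d. and centered, with covariance $\Sigma_\eta\succ0$ and finite fourth moments. Also, $\mathbb P(v^\top F_t=0)=0$ for every $v\ne0$. We write $\Sigma_F=\mathbb EF_tF_t^\top$.

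**Assumption 2 (Loadings and noise).** The $\Lambda_j$ are i.i.d. The $\varepsilon_{jt}$ are i.i.d. and centered, with variance $\sigma^2>0$. Both have finite fourth moments, and $\Lambda,F,\varepsilon$ are independent.

**Assumption 3 (Sequential policy).** There is side information $U$ such that $\varepsilon$ is independent of $\mathcal G_0=\sigma(\Lambda,(F_t)_{t\le T},U)$. Each $W_{jt}$ is measurable with respect to $\mathcal G_{t-1}=\mathcal G_0\vee\sigma(\varepsilon_{ks}:k\le N,\ s<t)$.

Thus the policy may use anything except current and future noise.

### 2.2 Forecast estimand

As in DDB, for a fixed unit $i$ the estimand is $\theta_h=\Lambda_i^\top A^hF_T$. It does not depend on the basis of the factor space.

## 3. Forecast method

**Step 1: Spectral start.** Draw $n=N+T$ tuples $g=(J,K)$ independently and uniformly from $[N]^r\times[N]^r$. Let $\mathcal T_g$ be the set of periods in which all units of $g$ are observed, and $D_g$ its $T\times T$ diagonal indicator matrix. Let $Y_J$ be the $r\times T$ submatrix with rows $J$, and put $\hat C_g=Y_JD_gY_K^\top/T$. Define
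$$w(C)=\min\{1,\sigma_{\min}(C)^2\},\qquad \Psi(C)=w(C)C^{-1},$$
with $\Psi(C)=0$ for singular $C$. Form
$$\hat L=\frac1n\sum_g\Big\{w(\hat C_g)D_g-\frac1TD_gY_K^\top\Psi(\hat C_g)Y_JD_g\Big\}.$$
Let $f^0\in\mathbb R^{T\times r}$ be $\sqrt T$ times the eigenvectors of $\hat L+\hat L^\top$ for its $r$ smallest eigenvalues.

**Step 2: Alternating least squares (ALS).** Starting from $f=f^0$, perform $n_1=\lceil\log^2(NT)\rceil$ sweeps of
$$l_j\leftarrow\Big(\sum_tW_{jt}f_tf_t^\top\Big)^{-1}\sum_tW_{jt}f_tY_{jt},\qquad f_t\leftarrow\Big(\sum_jW_{jt}l_jl_j^\top\Big)^{-1}\sum_jW_{jt}l_jY_{jt}.$$
Call the output $(\hat\Lambda^{\rm LS},\hat F^{\rm LS})$. Pseudoinverses are used if needed.

**Step 3: Score correction.** Let $\hat\varepsilon_{jt}$ be the residuals of Step 2, centered over the observed cells. Enumerate the functions $\sin(\lambda x)/(1+\lambda^2)$ and $\cos(\lambda x)/(1+\lambda^2)$, for positive rational $\lambda$, as $\varphi_1,\varphi_2,\dots$. Put $k=\lceil\log\delta\rceil$ and $\Phi=(\varphi_1,\dots,\varphi_k)^\top$.

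Over the observed cells, let $\bar\Phi$ and $\hat\Omega$ be the mean and covariance of $\Phi(\hat\varepsilon_{jt})$, and let $\hat d$ be the mean of the derivative $\dot\Phi(\hat\varepsilon_{jt})$. Set
$$\hat{\mathcal I}=\hat d^\top(\hat\Omega+I/k)^{-1}\hat d,\qquad \hat v=(\hat\Omega+I/k)^{-1}\hat d/\hat{\mathcal I},$$
$$\tilde Y_{jt}=Y_{jt}-\hat\varepsilon_{jt}+\hat v^\top\{\Phi(\hat\varepsilon_{jt})-\bar\Phi\}.$$
Repeat Step 2 on $\tilde Y$, starting from $\hat F^{\rm LS}$, to obtain $(\hat\Lambda,\hat F)$.

**Step 4: Forecast.** As in DDB, put
$$\hat A=\Big(\sum_{t<T}\hat F_{t+1}\hat F_t^\top\Big)\Big(\sum_{t<T}\hat F_t\hat F_t^\top\Big)^{-1},\qquad \hat\theta_h=\hat\Lambda_i^\top\hat A^h\hat F_T.$$
We write $\hat\theta_h^{\rm LS}$ for the forecast obtained by skipping Step 3.

## 4. Main results

Define
$$G_j=\operatorname{avg}_tW_{jt}F_tF_t^\top,\qquad \Gamma_t=\operatorname{avg}_jW_{jt}\Lambda_j\Lambda_j^\top .$$

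### 4.1 Forecast error bound

For $q>0$, write $s\sim t$ if $\operatorname{avg}_jW_{js}W_{jt}\Lambda_j\Lambda_j^\top\succeq qI$.

**Assumption 4 (Overlap).** For some fixed $q>0$ and $\ell\ge2$, the following hold with probability tending to one. Every unit is observed at least $qT$ times. Any two periods $t,t'$ are joined by at least $qT^{\ell-1}$ chains $t\sim s_1\sim\dots\sim s_{\ell-1}\sim t'$.

**Assumption 5 (Noise density).** The noise has an absolutely continuous density $p_\varepsilon$ with $\mathcal I=\int\dot p_\varepsilon^2/p_\varepsilon<\infty$.

**Theorem 4.1 (Error bound).** *Under Assums. 1–4, for every $\bar\rho\in(\rho(A),1)$,*
$$\sup_{h\ge1}\bar\rho^{-h}\,|\hat\theta^{\rm LS}_h-\theta_h|=O_P(\delta^{-1}).$$
*Under Assums. 1–5, the same bound holds for $\hat\theta_h$.*

The proof is in App. A.

*Remark 4.1 (Comparison of assumptions).* Besides dropping independence of $W$ from $(F,\varepsilon)$, we drop DDB's eighth moments, distinct eigenvalues and limiting overlap proportions. Two periods need not share any unit. We add three nondegeneracy requirements, which are mild in their setting.

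- The last condition of Assum. 1 holds if $\eta_t$ has a density or $A$ is nonsingular. In the second case, Paley–Zygmund bounds the largest atoms of the terms of $\sum_mv^\top A^m\eta_{t-m}$ away from one. A convergent independent series with this property has no atoms (Lévy, 1931).
- DDB assume that any two periods share $\underline qN$ units. If the loading law charges no hyperplane through the origin, Lem. A.1 turns this into $s\sim t$ for all pairs.
- If, in addition, $W$ is independent of $(\Lambda,F,\varepsilon)$, one can discard units observed fewer than $\underline qT/8$ times, provided the target remains. By Markov's inequality, each period still shares $\underline qN/2$ units with three quarters of all periods. Assum. 4 then holds with $\ell=2$.

### 4.2 Asymptotic distribution of the forecast

We distinguish two classes of policies.

- A policy is **latent-driven** if $W$ is $\mathcal G_0$-measurable.
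- A policy is **data-driven** if $U=(X,U_0)$ and each $W_{jt}$ is a function of $X,F,U_0$ and the outcomes observed before $t$. Here the pairs $(X_j,\Lambda_j)$ are i.i.d. and independent of $(F,U_0)$, and $\Lambda_j$ has a Lebesgue density given $X_j$.

In the second class, $X_j$ may be empty or an unrecorded noisy proxy of $\Lambda_j$. The density need not be smooth. Policies that also use control outcomes are covered by taking $X_j=\Lambda_j(0)$, provided $\Lambda_j(1)$ has a density given $\Lambda_j(0)$. The control factors and an independent copy of the noise then go into $U_0$. Using a copy does not change the law of the data, because each cell reveals only one arm.

**Assumption 6 (Stability).** There are $m=o(T)$ and $\sigma$-fields $\mathcal R\subset\mathcal G_0$, independent of $(\eta_t)_{t\le T-m}$, such that $(\Lambda_i,F_T,G_i,\Gamma_T)$ is within $o_P(1)$ of an $\mathcal R$-measurable quadruple.

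For example, suppose $G_i$ and $\Gamma_T$ converge to constants, or are asymptotically continuous functions of $(\Lambda_i,F_{T-1},F_T)$. Then one can take $\mathcal R=\sigma(\Lambda,\eta_{T-m+1},\dots,\eta_T)$ with $m=\lceil\sqrt T\rceil$. Convergence of $G_i$ is part of DDB's Assum. 6.

Put $x=A^hF_T$ and $y=(A^h)^\top\Lambda_i$, and define
$$V(s)=s\Big\{\frac{y^\top\Gamma_T^{-1}y}{N}+\frac{x^\top G_i^{-1}x}{T}\Big\}+\frac{\tau^2}{T},$$
$$\tau^2=\sum_{a,b=0}^{h-1}\big(\Lambda_i^\top A^a\Sigma_\eta(A^b)^\top\Lambda_i\big)\big(F_T^\top(A^{h-1-a})^\top\Sigma_F^{-1}A^{h-1-b}F_T\big).$$

**Theorem 4.2 (Asymptotic normality).** *Let Assums. 1–5 hold, and fix $h\ge1$ with $y\ne0$ almost surely. Suppose that one of the following holds:*

*(a) $N/T\to0$;*

*(b) the policy is latent-driven and satisfies Assum. 6;*

*(c) the policy is data-driven and satisfies Assum. 6.*

*Then*
$$\frac{\hat\theta_h-\theta_h}{\sqrt{V(1/\mathcal I)}}\xrightarrow{d}\mathcal N(0,1).$$
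*In cases (a) and (b), also $(\hat\theta_h^{\rm LS}-\theta_h)/\sqrt{V(\sigma^2)}\xrightarrow{d}\mathcal N(0,1)$, without Assum. 5.*

The proof is in App. B. We call $V(1/\mathcal I)$ the oracle variance. Its first two terms are the information bounds for $F_T$ with known loadings and for $\Lambda_i$ with known factors. The third is the contribution of least squares estimation of $A$ from the true factors. Recall that $1/\mathcal I\le\sigma^2$, with equality only for Gaussian noise.

#### 4.2.1 Forecast confidence interval

Let $\hat V$ be $V(1/\mathcal I)$ evaluated at $\hat\Lambda,\hat F,\hat A,\hat{\mathcal I}$. Here $\Sigma_F$ and $\Sigma_\eta$ are replaced by the sample second moments of $\hat F_t$ and $\hat F_t-\hat A\hat F_{t-1}$.

**Corollary 4.1 (Confidence interval).** *Under the conditions of Thm. 4.2, $(\hat\theta_h-\theta_h)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$. The interval $\hat\theta_h\pm z_{1-\alpha/2}\hat V^{1/2}$ has limiting coverage $1-\alpha$ and length $O_P(\delta^{-1})$.*

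#### 4.2.2 Necessity of the growth condition

**Theorem 4.3 (Sharp threshold).** *Let $r=1$, let the loadings and noise be standard normal, and let $F$ be a Gaussian AR(1) process with unit variance and coefficient $\phi\in(0,1)$. Fix $h\ge1$. There are two policies satisfying Assums. 3, 4 and 6 with the following property. If statistics $\check\theta$ and $\check s>0$ of the observed data satisfy*
$$(\check\theta-\theta_h)/\check s\xrightarrow{d}\mathcal N(0,1)$$
*under both policies, then $\sqrt T\,\check s\to\infty$ in probability.*

*Consequently, in this model, such statistics with $\check s=O_P(\delta^{-1})$ exist for the whole class of policies satisfying Assums. 3 and 4 if and only if $N/T\to0$.*

The proof is in App. C. The statistics may be randomized and may use $\phi$ and all the distributions.

### 4.3 Examples

**Exogenous designs.** Suppose $W$ is independent of $(\Lambda,F,\varepsilon)$, as in DDB's examples. The policy is latent-driven. Since $G_i=(\operatorname{avg}_tW_{it})\Sigma_F+o_P(1)$, Assum. 6 holds after adding $W$ to $\mathcal R$. With one factor and entries observed independently with probability $p$, the oracle variance is asymptotically
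$$\frac{\phi^{2h}}{p\,\mathcal I}\Big\{\frac{\Lambda_i^2}{N\,\mathbb E\Lambda_1^2}+\frac{F_T^2}{T\,\mathbb EF_1^2}\Big\}+\frac{h^2\phi^{2h-2}(1-\phi^2)\Lambda_i^2F_T^2}{T}.$$
The variance in DDB's Cor. 4.2 has $\sigma^2$ in place of $1/\mathcal I$. It also has a term proportional to $(1/p-1)\phi^{2h}\Lambda_i^2F_T^2/N$, which persists as the noise vanishes.

**Bandit algorithms.** Let $W_{jt}=\mathbb 1\{U_{jt}\le\pi_{jt}\}$, with independent uniform $U_{jt}$ and any functions $\pi_{jt}\ge p>0$ of the pooled observed history. If the loadings have a density, this policy is data-driven. Assum. 4 follows from Hoeffding's inequality and Lem. A.1 when $\log N=o(T)$ and $\log T=o(N)$. Thm. 4.2(c) then applies whenever $G_i$ and $\Gamma_T$ stabilize, however slowly.

**One round of feedback.** The following policy satisfies the conditions of Thm. 4.2(c).

**Proposition 4.1 (FOCUS under feedback).** *In the model of Thm. 4.3, observe all cells before $T$ and set $W_{jT}=\mathbb 1\{|Y_{j,T-1}|>1\}$. The FOCUS forecast equals $\mu(F_{T-1})\theta_h+o_P(1)$, where $\mu(z)=\mathbb E[\Lambda_1^2\mid|\Lambda_1z+\varepsilon_{11}|>1]>1$ for $z\ne0$.*

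The proof is in App. D.

## 5. Discussion

A stable policy that reacts to observed outcomes still permits oracle inference for counterfactual forecasts. A policy that also knows the loadings exactly can rule out a normal limit at the optimal rate, unless $N=o(T)$.

Our results are asymptotic, and we report no experiments. They require a fixed rank, i.i.d. noise and a positive fraction of observed cells. Decaying exploration, heteroskedastic noise, and data-driven policies with discrete loadings are not covered by Thm. 4.2(c).

# Appendix

**Additional notation.** By Assum. 4 and Lem. A.1 below, with probability tending to one,
$$\|\Lambda\|_4+\|F\|_4\le C,\qquad cI\preceq G_j,\ \Gamma_t,\ F^\top F/T\preceq CI\quad\text{for all }j,t.$$
Deterministic arguments are made on this event. In moment calculations, $G_j^{-1}$ and $\Gamma_t^{-1}$ are read as zero when the smallest eigenvalue is below $c$. They are then bounded, and are $\mathcal G_{T-1}$- and $\mathcal G_{t-1}$-measurable respectively.

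Let $\psi(\varepsilon)$ be centered and square integrable. For $\mathcal G_{t-1}$-measurable coefficients $c_{jt}$, martingale orthogonality gives
$$\mathbb E\Big|\sum_{j,t}c_{jt}\psi(\varepsilon_{jt})\Big|^2=\mathbb E\psi(\varepsilon)^2\sum_{j,t}\mathbb E|c_{jt}|^2.\tag{1}$$
Put $E_{jt}=W_{jt}\psi(\varepsilon_{jt})$ and
$$\xi_j=G_j^{-1}\operatorname{avg}_tE_{jt}F_t,\qquad u_t=\Gamma_t^{-1}\operatorname{avg}_jE_{jt}\Lambda_j,\qquad S_t=\operatorname{avg}_jW_{jt}\Lambda_j\xi_j^\top .$$
The *selection term* is $\mathcal S=|S_T|+\|S\|_4$. By (1) and Cauchy–Schwarz,
$$\|\xi\|+|\xi_i|+\max_t|S_t|+\mathcal S=O_P(T^{-1/2}),\qquad \|u\|+|u_T|=O_P(N^{-1/2}).\tag{2}$$

Call an array $\zeta$, set to zero on unobserved cells, *negligible* if both of the following hold.

- Its root mean squares over the panel, over row $i$ and over column $T$ are $o_P(1)$.
- With $\zeta^{\rm row}_j=\operatorname{avg}_t\zeta_{jt}F_t$ and $\zeta^{\rm col}_t=\operatorname{avg}_j\zeta_{jt}\Lambda_j$,
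$$\|\zeta^{\rm row}\|+\|\zeta^{\rm col}\|+|\zeta^{\rm row}_i|+|\zeta^{\rm col}_T|=o_P(\delta^{-1}).$$

Let $\psi_*=-\dot p_\varepsilon/(\mathcal Ip_\varepsilon)$, which has mean zero and variance $1/\mathcal I$. Let $\tilde A$ be the least squares autoregression matrix of the true factors. We use the standard fact (Lütkepohl, 2005, Lem. 3.1 and Prop. 3.1) that
$$\sqrt T(\tilde A-A)=T^{-1/2}\sum_{t=2}^T\eta_tF_{t-1}^\top\Sigma_F^{-1}+o_P(1),\tag{3}$$
and that its vectorization converges to $\mathcal N(0,\Sigma_F^{-1}\otimes\Sigma_\eta)$.

Replacing an ALS iterate $f$ by $fH$, with $H$ invertible, changes the basis of all later iterates. Fitted values, forecasts and $\hat V$ are unaffected, so we make such changes freely.

## A. Proof of Thm. 4.1: Error bound

The proof uses five lemmas, established below.

**Lemma A.1 (Spread).** *For each $\alpha>0$ there is $c_\alpha>0$ such that, with probability tending to one, $T^{-1}\sum_{t\in\mathcal T}F_tF_t^\top\succeq c_\alpha I$ for all sets $\mathcal T$ of at least $\alpha T$ periods. The analogue holds for the loadings if their law charges no hyperplane through the origin.*

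For a tuple $g$ and $z\in\mathbb R^T$, put
$$C_g=\Lambda_J\frac{F^\top D_gF}{T}\Lambda_K^\top,\qquad R_g(z)=\min_\beta\frac1T\sum_{t\in\mathcal T_g}(z_t-F_t^\top\beta)^2.$$
Let $\mathbb E_g$ and $\mathbb P_g$ refer to a uniform tuple, with the panel held fixed.

**Lemma A.2 (Spectral gap).** *With probability tending to one, for all $z\in\mathbb R^T$,*
$$\mathbb E_g[w(C_g)R_g(z)]\ge c\min_\beta\|z-F\beta\|^2.$$

**Lemma A.3 (Consistent start).** *There is an invertible $H$ with $\|f^0H-F\|=o_P(1)$.*

**Lemma A.4 (ALS expansion).** *Run Step 2 on $\Lambda_j^\top F_t+\psi(\varepsilon_{jt})+\zeta_{jt}$, with $\zeta$ negligible, from any start having the property in Lem. A.3. Let $\mathsf R$ denote terms of size $O_P(\mathcal S)+o_P(\delta^{-1})$. In a suitable basis, the output and its autoregression matrix satisfy*
$$\hat\Lambda_i-\Lambda_i=\xi_i+\mathsf R,\qquad\hat F_T-F_T=u_T+\mathsf R,\qquad\hat A-\tilde A=\mathsf R,$$
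*and $\|\hat\Lambda-\Lambda\|+\|\hat F-F\|=O_P(\delta^{-1})$.*

**Lemma A.5 (Corrected outcomes).** *Under Assum. 5, $\hat{\mathcal I}\to\mathcal I$ in probability, and $\tilde Y_{jt}=\Lambda_j^\top F_t+\psi_*(\varepsilon_{jt})+\zeta_{jt}$ with $\zeta$ negligible.*

*Proof of Thm. 4.1.* Lem. A.4 applies to Step 2 with $\psi(\varepsilon)=\varepsilon$ and $\zeta=0$. By Lem. A.5, it also applies to Step 3 with $\psi=\psi_*$. In both cases, (2) and (3) show that the errors in $\Lambda_i$, $F_T$ and $A$ are $O_P(\delta^{-1})$.

Choose $\rho_1\in(\rho(A),\bar\rho)$ and an operator norm in which $A$ has norm below $\rho_1$. With probability tending to one, so does $\hat A$. Then, for all $h$,
$$|A^h|+|\hat A^h|\le C\bar\rho^h,\qquad|\hat A^h-A^h|\le Ch\rho_1^{h-1}|\hat A-A|\le C\bar\rho^h|\hat A-A|.$$
Expanding $\hat\Lambda_i^\top\hat A^h\hat F_T-\Lambda_i^\top A^hF_T$ gives the result. ∎

### A.1 Proof of Lem. A.1: Spread

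Let $\chi_e(x)=\min\{1,(2-|x|/e)_+\}$. The continuous functions $v\mapsto\mathbb E\chi_e(v^\top F_1)$ on the unit sphere decrease to zero as $e\downarrow0$. By Dini's theorem, they are at most $\alpha/4$ for some $e>0$. The ergodic theorem and a finite net then give $\sup_{|v|=1}\operatorname{avg}_t\chi_e(v^\top F_t)\le\alpha/2$ with probability tending to one. Hence, for every unit $v$, any $\alpha T$ periods include at least $\alpha T/2$ with $|v^\top F_t|>e$. Take $c_\alpha=\alpha e^2/2$. ∎

### A.2 Proof of Lem. A.2: Spectral gap

*Linked periods share many tuples.* Let $s\sim t$ and $|v|=1$. By the Paley–Zygmund and Markov inequalities, a fraction at least $c$ of all units are observed at both $s$ and $t$ and satisfy $(v^\top\Lambda_j)^2\ge q/2$ and $|\Lambda_j|\le C$. Choose $r$ such units successively, taking $v$ orthogonal to the loadings already chosen. The resulting $\Lambda_J$ is bounded and has $|\det\Lambda_J|\ge(q/2)^{r/2}$.

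Call $g$ *regular* if $\sigma_{\min}(\Lambda_J)$ and $\sigma_{\min}(\Lambda_K)$ are at least $c_0$. We have shown that, for suitable constants $c_0,p_0>0$,
$$s\sim t\quad\Longrightarrow\quad\mathbb P_g(g\text{ regular};\ s,t\in\mathcal T_g)\ge p_0 .$$

Put $\alpha=p_0q/(4\ell)$. Call $g$ *good* if it is regular and $|\mathcal T_g|\ge\alpha T$. Let $P(s,t)=\mathbb P_g(g\text{ good};\ s,t\in\mathcal T_g)$. For each $t$,
$$\operatorname{avg}_s\mathbb P_g(g\text{ regular but not good};\ s,t\in\mathcal T_g)\le\alpha.$$
So at most $2\alpha T/p_0$ periods $s\sim t$ have $P(s,t)<p_0/2$. Each link of a chain has a free endpoint, so at most $qT^{\ell-1}/2$ chains between given endpoints use such a link. Therefore, for all $s_0,s_\ell$,
$$\operatorname{avg}_{s_1,\dots,s_{\ell-1}}\prod_{m=1}^\ell P(s_{m-1},s_m)\ge\frac q2\Big(\frac{p_0}2\Big)^\ell.\tag{4}$$
The same argument gives $\mathbb P_g(g\text{ good};\ t\in\mathcal T_g)\ge p_0/2$ for every $t$.

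*Good tuples are connected.* Fix good tuples $g_0,g_{\ell+1}$ and draw $g_1,\dots,g_\ell$ independently. Summing (4) over $s_0\in\mathcal T_{g_0}$ and $s_\ell\in\mathcal T_{g_{\ell+1}}$ gives
$$\mathbb E\Big[\mathbb 1\{\text{all good}\}\prod_{m=0}^\ell\frac{|\mathcal T_{g_m}\cap\mathcal T_{g_{m+1}}|}{T}\Big]\ge\alpha^2\frac q2\Big(\frac{p_0}2\Big)^\ell=:2\alpha'.$$
Thus, with probability at least $\alpha'$, all the tuples are good and all consecutive intersections contain at least $\alpha'T$ periods.

*The local fits agree.* Let $\beta_g$ attain $R_g=R_g(z)$, and put $\bar R=\mathbb E_g[R_g\mathbb 1\{g\text{ good}\}]$. On the event just described, Lem. A.1 gives
$$c_{\alpha'}|\beta_{g_m}-\beta_{g_{m+1}}|^2\le2R_{g_m}+2R_{g_{m+1}}.$$
Summing along the chain and integrating over that event yields
$$|\beta_g-\beta_{g'}|^2\le C(R_g+R_{g'}+\bar R)\quad\text{for all good }g,g'.$$
Choose a good $g'$ with $R_{g'}\le2\bar R/p_0$. For every good $g$,
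$$\frac1T\sum_{t\in\mathcal T_g}(z_t-F_t^\top\beta_{g'})^2\le C(R_g+\bar R).$$
Integrating over good $g$ gives $(p_0/2)\|z-F\beta_{g'}\|^2\le C\bar R$. Finally, $w(C_g)\ge c$ for good $g$, by Lem. A.1. ∎

### A.3 Proof of Lem. A.3: Consistent start

Without noise, the summand of $\hat L$ is $w(C_g)(D_g-\Pi_g)$, where $\Pi_g$ projects onto the column space of $D_gF$. Its mean $L=\mathbb E_g[w(C_g)(D_g-\Pi_g)]$ satisfies
$$LF=0,\qquad z^\top Lz/T=\mathbb E_g[w(C_g)R_g(z)].$$
By Lem. A.2, its other $T-r$ eigenvalues are at least $c$.

The noiseless sample average converges to $L$ in operator norm. For the terms $w(C_g)D_g$, Hoeffding's inequality and a union bound give error $O_P(\sqrt{\log T/n})$. For the terms $w(C_g)\Pi_g$, the expected squared Frobenius error is at most $r/n$.

It remains to control the noise. The variables
$$M_g=\sum_{j\in g}\operatorname{avg}_t\{(\Lambda_j^\top F_t)^2+\varepsilon_{jt}^2\}$$
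are uniformly integrable. With probability $1-O(1/N)$, the tuple $g$ has no repeated unit. In that case $\hat C_g-C_g$ is an average of martingale differences and is $O_P(T^{-1/2})$. The functions $w$ and $\Psi$ are bounded and continuous, and $C_g$ is tight. Hence
$$\vartheta_g=|w(\hat C_g)-w(C_g)|+|\Psi(\hat C_g)-\Psi(C_g)|$$
is bounded and $o_P(1)$.

The noisy and noiseless summands differ by three terms. The first has operator norm at most $C\vartheta_g(1+M_g)$, whose expectation tends to zero. The other two are, up to sign,
$$Z_g=T^{-1}D_g\varepsilon_K^\top\Psi(\hat C_g)Y_JD_g,\qquad Z_g'=T^{-1}D_gF\Lambda_K^\top\Psi(\hat C_g)\varepsilon_JD_g.$$
We have $|Z_g|\le CM_g$ and, for $g'=(J',K')$,
$$|\langle Z_g,Z_{g'}\rangle|\le C(M_gM_{g'})^{1/2}\,|T^{-1}\varepsilon_KD_gD_{g'}\varepsilon_{K'}^\top|.$$
For disjoint tuples the last matrix is again a martingale average. Thus, for fixed $M$,
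$$\mathbb E\Big|\frac1n\sum_gZ_g\mathbb 1\{M_g\le M\}\Big|^2\le C_M(n^{-1}+N^{-1}+T^{-1/2}).$$
Uniform integrability removes the truncation. The same argument applies to $Z_g'$. Hence $\|\hat L-L\|_{\rm op}=o_P(1)$, and the Davis–Kahan theorem proves the lemma. ∎

### A.4 Proof of Lem. A.4: ALS expansion

**Noise bounds.** Suppose $\psi(\varepsilon)$ has four moments. The off-diagonal entries of $EE^\top$ are martingale sums, so $\mathbb E|EE^\top|^2\le C(NT^2+N^2T)$. Therefore
$$\mathbb E\big(\|E\|_{\rm op}/\sqrt{NT}\big)^4\le C\delta^{-2}.\tag{5}$$
In general, split $\psi$ into a bounded centered part and a part with arbitrarily small variance. Bounding the second part in Frobenius norm gives $\|E\|_{\rm op}=o_P(\sqrt{NT})$.

Put $\bar E=E+\zeta$, and define $\bar\xi,\bar u$ from $\bar E$ as $\xi,u$ were defined from $E$. Negligibility gives
$$\nu:=\|\bar\xi\|+\|\bar u\|=O_P(\delta^{-1}),\qquad\omega:=\|\bar E\|_{\rm op}/\sqrt{NT}=o_P(1).$$

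Next let $E'_{jt}=W_{jt}\chi(\varepsilon_{jt})$, with $\chi(\varepsilon)$ centered and square integrable. Then
$$\operatorname{avg}_tE'_{it}u_t,\quad\operatorname{avg}_tE'_{it}F_tu_t^\top,\quad\operatorname{avg}_jE'_{jT}\xi_j,\quad\operatorname{avg}_jE'_{jT}\Lambda_j\xi_j^\top\tag{6}$$
all have expected norm $O(\delta^{-2})$. In the first two, the contribution of unit $i$ to $u_t$ gives $O(1/N)$. The rest is a martingale average of size $O((NT)^{-1/2})$. In the last two, the contribution of period $T$ to $\xi_j$ gives $O(1/T)$. The rest of $\xi_j$ is $\mathcal G_{T-1}$-measurable, so (1) gives $O((NT)^{-1/2})$.

**One sweep.** Define
$$(\mathcal Ab)_j=G_j^{-1}\operatorname{avg}_tW_{jt}F_tb_t^\top\Lambda_j,\qquad(\mathcal Ba)_t=\Gamma_t^{-1}\operatorname{avg}_jW_{jt}\Lambda_ja_j^\top F_t .$$
These satisfy $|(\mathcal Ab)_j|\le C|\Lambda_j|\|b\|$ and $|(\mathcal Ba)_t|\le C|F_t|\|a\|$.

Suppose a sweep takes $F+b$ to $\Lambda+a$ and then to $F+b^+$. The Gram matrices in the two regressions differ from $G_j$ and $\Gamma_t$ by $O(\|b\|)$ and $O(\|a\|)$, uniformly in $j$ and $t$. When $\|b\|,\nu,\omega$ are small, the normal equations therefore give
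$$\begin{aligned}a_j&=\bar\xi_j-(\mathcal Ab)_j+O\big(\|b\||\bar\xi_j|+\|b\|^2|\Lambda_j|+|\operatorname{avg}_t\bar E_{jt}b_t|\big),\\ b_t^+&=\bar u_t-(\mathcal Ba)_t+O\big(\|a\||\bar u_t|+\|a\|^2|F_t|+|\operatorname{avg}_j\bar E_{jt}a_j|\big).\end{aligned}\tag{7}$$
In the norm $\|\cdot\|$, both remainders are at most
$$C(\|b\|+\nu)(\|b\|+\nu+\omega).\tag{8}$$

**Contraction.** Put $\|b\|_\Gamma^2=\operatorname{avg}_tb_t^\top\Gamma_tb_t$ and $[b]=\min_B\|b-FB\|_\Gamma$, where $B$ ranges over $r\times r$ matrices. For arbitrary $a,b$, let $e_{jt}=W_{jt}(\Lambda_j^\top b_t-a_j^\top F_t)$. If $w(C_g)>0$ and $t\in\mathcal T_g$, then
$$b_t-\Lambda_J^{-1}a_JF_t=\Lambda_J^{-1}e_{J,t}.$$
Also $w(C_g)\le C\sigma_{\min}(\Lambda_J)^2|\Lambda_K|^2$. Apply Lem. A.2 to each column of $b$. Since $J$ and $K$ are independent,
$$[b]^2\le C\,\mathbb E_g\Big[|\Lambda_K|^2\sum_{j\in J}\operatorname{avg}_te_{jt}^2\Big]\le C\operatorname{avg}_{j,t}e_{jt}^2.\tag{9}$$

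Give arrays $(z_{jt})$ the squared norm $\operatorname{avg}_{j,t}W_{jt}z_{jt}^2$. The array $(\Lambda_j^\top b_t)$ has norm $\|b\|_\Gamma$. The map $\mathcal A$ gives its orthogonal projection onto arrays of the form $(a_j^\top F_t)$, and $\mathcal B$ projects back. Pythagoras and (9) give
$$\|\mathcal{BA}b\|_\Gamma^2\le\|b\|_\Gamma^2-c[b]^2.$$
Since $\mathcal{BA}(FB)=FB$, there is a constant $\gamma>0$ with
$$[\mathcal{BA}b]\le(1-2\gamma)[b].\tag{10}$$

**Iteration.** Before each sweep, multiply $F+b$ on the right by $(I+B)^{-1}$, where $B=(F^\top F)^{-1}F^\top b$. The new error is orthogonal to $F$ and equals $b-FB+O(\|b\|^2)$. Call these normalized errors $b^m$. For them, $[b^m]\asymp\|b^m\|$.

By (7), (8) and (10), as long as $[b^m],\nu,\omega$ are small,
$$[b^{m+1}]\le(1-\gamma)[b^m]+C\nu.$$
By induction all iterates remain small, and $\sup_{m\ge n_1/2}\|b^m\|=O_P(\delta^{-1})$. For these $m$, the same displays give, uniformly,
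$$[b^{m+1}-u]\le(1-2\gamma)[b^m-u]+C\|\mathcal Au\|+C\|\mathcal B\xi\|+o_P(\delta^{-1}).$$
By (1), $\|\mathcal Au\|+|(\mathcal Au)_i|=O_P((NT)^{-1/2})$. Also $(\mathcal B\xi)_t=\Gamma_t^{-1}S_tF_t$, so $\|\mathcal B\xi\|+|(\mathcal B\xi)_T|=O_P(\mathcal S)$.

Hence the input error of the last sweep is $u+FB+e$, with $\|e\|=\mathsf R$ and $|B|=O_P(\delta^{-1})$. One more change of basis removes $FB$ at a cost of $O_P(\delta^{-2})$. We may thus assume $\|b-u\|=\mathsf R$.

**The last sweep.** From (7) and (8), $\|a-\xi\|=\mathsf R$ and $\|b^+-u\|=\mathsf R$. By (6), negligibility and Cauchy–Schwarz,
$$\operatorname{avg}_t\bar E_{it}b_t=\mathsf R,\qquad\operatorname{avg}_j\bar E_{jT}a_j=\mathsf R.$$
The pointwise form of (7) now gives $a_i=\xi_i+\mathsf R$ and $b_T^+=u_T+\mathsf R$.

Finally, $F$ is $\mathcal G_0$-measurable. By (1), the averages of $u_tF_{t+d}^\top$ for $d\in\{-1,0,1\}$ are $O_P((NT)^{-1/2})$. The lag-zero and lag-one sample moments of $\hat F$ therefore differ from those of $F$ by $\mathsf R$. Hence $\hat A-\tilde A=\mathsf R$. ∎

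### A.5 Proof of Lem. A.5: Corrected outcomes

Here $\tilde O_P$ hides powers of $k=\lceil\log\delta\rceil$.

**First-stage errors.** Let $b,a,b^+$ refer to the last sweep of Step 2, where $\psi(\varepsilon)=\varepsilon$. By (5), (7) and (8),
$$\|a-\xi+\mathcal Ab\|+\|b^+-u+\mathcal Ba\|=O_P(\delta^{-3/2}).\tag{11}$$
Also by (7),
$$|a_j|\le C\big\{|\xi_j|+\|b\|\big(|\Lambda_j|+(\operatorname{avg}_t\varepsilon_{jt}^2)^{1/2}\big)\big\},$$
with the symmetric bound for $b_t^+$. Burkholder's inequality gives $\mathbb E|\xi_j|^4+\mathbb E|u_t|^4\le C\delta^{-4}$. Hence $\|a\|_4$, $\|b^+\|_4$, $|a_i|$ and $|b_T^+|$ are $O_P(\delta^{-1})$.

Write $\hat\varepsilon=\varepsilon-\Delta$, where
$$\Delta_{jt}=a_j^\top F_t+\Lambda_j^\top b_t^++a_j^\top b_t^++\bar e$$
and $\bar e=O_P(\delta^{-1})$ is the mean uncentered residual. The fourth-moment norms of $\Delta$ over the panel, row $i$ and column $T$ are $O_P(\delta^{-1})$. Centering gives
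$$\operatorname{avg}_{\rm obs}\Delta=\operatorname{avg}_{\rm obs}\varepsilon=O_P(\delta^{-2}).\tag{12}$$

**Products of noise and first-stage error.** Let $E'_{jt}=W_{jt}\chi(\varepsilon_{jt})$, with $\chi(\varepsilon)$ centered and $|\chi|\le2$. For $\zeta_{jt}=E'_{jt}\Delta_{jt}$, we claim
$$\|\zeta^{\rm row}\|+\|\zeta^{\rm col}\|+|\zeta_i^{\rm row}|+|\zeta_T^{\rm col}|+|\operatorname{avg}_{\rm obs}\zeta|=O_P(\delta^{-5/4}).\tag{13}$$

Put $\omega'=\|E'\|_{\rm op}/\sqrt{NT}$, which is $O_P(\delta^{-1/2})$ by (5). The array $\Delta$ is a sum of $3r+1$ products $\alpha_j\beta_t$ with $\|\alpha\|_4\|\beta\|_4=O_P(\delta^{-1})$. For one product, let $z_j=\operatorname{avg}_tE'_{jt}\beta_tF_t$. Then
$$\max_j|z_j|\le C\|\beta\|_4,\qquad\|z\|\le C\omega'\|\beta\|_4.$$
Its contribution to $\|\zeta^{\rm row}\|$ is at most $\|\alpha\|_4\|z\|_4\le C\sqrt{\omega'}\|\alpha\|_4\|\beta\|_4$. The bound for $\|\zeta^{\rm col}\|$ is symmetric. The contribution to $|\operatorname{avg}_{\rm obs}\zeta|$ is at most $C\omega'\|\alpha\|\|\beta\|$.

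For row $i$,
$$\zeta_i^{\rm row}=\operatorname{avg}_tE'_{it}F_t(F_t^\top a_i+\bar e)+\big(\operatorname{avg}_tE'_{it}F_tb_t^{+\top}\big)(\Lambda_i+a_i).$$
The first term is $O_P(\delta^{-2})$, by (1) after factoring out $a_i$ and $\bar e$. In the second, (11) lets us replace $b^+$ by $u-\mathcal Ba$, and (6) handles $u$. The $(m,m')$ entry of $\operatorname{avg}_tE'_{it}F_t(\mathcal Ba)_t^\top$ is
$$\operatorname{avg}_ja_j^\top\big\{\operatorname{avg}_tE'_{it}W_{jt}F_{t,m}(\Gamma_t^{-1}\Lambda_j)_{m'}F_t\big\}.$$
By (1), each expression in braces has second moment $O(1/T)$. Cauchy–Schwarz bounds the entry by $O_P(\delta^{-2})$.

For column $T$,
$$\zeta_T^{\rm col}=\operatorname{avg}_jE'_{jT}\Lambda_j(\Lambda_j^\top b_T^++\bar e)+\big(\operatorname{avg}_jE'_{jT}\Lambda_ja_j^\top\big)(F_T+b_T^+).$$
Argue in the same way, replacing $a$ by $\xi-\mathcal Ab$. The entries left to bound are
$$\operatorname{avg}_tb_t^\top\big\{\operatorname{avg}_jE'_{jT}W_{jt}\Lambda_{j,m}(G_j^{-1}F_t)_{m'}\Lambda_j\big\}.$$
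The coefficients in braces are $\mathcal G_{T-1}$-measurable, so each such average has second moment $O(1/N)$. This proves (13).

These bounds involve $\chi$ only through variables whose moments are bounded uniformly in $\chi$. Summing over $k$ choices of $\chi$ therefore costs only a power of $k$.

**The population score.** Put
$$\Phi^\circ=\Phi-\mathbb E\Phi(\varepsilon),\quad\Omega=\operatorname{Cov}\Phi(\varepsilon),\quad d=\mathbb E\dot\Phi(\varepsilon),\quad\dot\Phi^\circ=\dot\Phi-d.$$
Integration by parts gives $d=\mathcal I\,\mathbb E[\Phi^\circ\psi_*]$. So $v_0=(\Omega+I/k)^{-1}d$ minimizes
$$\mathbb E(\mathcal I\psi_*-v^\top\Phi^\circ)^2+|v|^2/k.$$
By uniqueness of Fourier transforms, the $\varphi_l$ span a dense subspace of $L^2(p_\varepsilon)$. The minimum therefore tends to zero, and $v_0^\top d\to\mathcal I$. With $v=v_0/(v_0^\top d)$, we have $v^\top d=1$ and $v^\top\Phi^\circ\to\psi_*$ in $L^2(p_\varepsilon)$.

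**The estimated score.** Each $\varphi_l$ and its first two derivatives are bounded by one. By (1) and the bound on $\Delta$, the errors $\hat\Omega-\Omega$ and $\hat d-d$ are $\tilde O_P(\delta^{-1})$. The ridge inverses have operator norm at most $k$. Hence
$$\hat{\mathcal I}\xrightarrow{P}\mathcal I,\qquad\hat v-v=\tilde O_P(\delta^{-1}),\qquad\hat v=\tilde O_P(1).$$
Taylor's theorem gives
$$\Phi(\hat\varepsilon)=\Phi(\varepsilon)-d\Delta-\dot\Phi^\circ(\varepsilon)\Delta+O(\sqrt k\,\Delta^2).$$
Averaging and using (1), (12) and (13), we get $\bar\Phi-\mathbb E\Phi(\varepsilon)=\tilde O_P(\delta^{-5/4})$. Substitution in Step 3 now shows that, on observed cells,
$$\tilde Y-\Lambda F^\top-\psi_*(\varepsilon)=\{v^\top\Phi^\circ(\varepsilon)-\psi_*(\varepsilon)\}+(\hat v-v)^\top\Phi^\circ(\varepsilon)-\hat v^\top\dot\Phi^\circ(\varepsilon)\Delta+\zeta',$$
where
$$\zeta'=(1-\hat v^\top d)\Delta-\hat v^\top\{\bar\Phi-\mathbb E\Phi(\varepsilon)\}+O(|\hat v|\sqrt k\,\Delta^2).$$
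The first two terms are negligible by (1), and the third by (13). The root mean squares of $\zeta'$ over the panel, row $i$ and column $T$ are $\tilde O_P(\delta^{-5/4})$. It is therefore negligible by Cauchy–Schwarz. ∎

## B. Proof of Thm. 4.2: Asymptotic normality

**Lemma B.1 (No selection bias).** *We have $\mathcal S=o_P(T^{-1/2})$ for a latent-driven policy with any $\psi$, and for a data-driven policy with $\psi=\psi_*$.*

**Lemma B.2 (Conditional martingale CLT).** *Let $M=\sum_{j,t}c_{jt}\psi(\varepsilon_{jt})$, with $\mathcal G_{t-1}$-measurable $c_{jt}$. Suppose $\max|c_{jt}|=o_P(1)$ and $\mathbb E\psi(\varepsilon)^2\sum c_{jt}^2=v+o_P(1)$, where $v\in[0,1]$ is $\mathcal G_0$-measurable. Then, for each real $z$,*
$$\mathbb E[e^{\mathrm izM}\mid\mathcal G_0]=e^{-z^2v/2}+o_P(1).$$

*Proof of Thm. 4.2 and Cor. 4.1.* Take $\psi=\psi_*$ for $\hat\theta_h$, or the identity for $\hat\theta_h^{\rm LS}$, and put $V=V(\mathbb E\psi(\varepsilon)^2)$. In case (a), (2) gives $\mathcal S=o_P(\delta^{-1})$. In the other cases, Lem. B.1 does. By Lem. A.4, the forecast error is
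$$x^\top\xi_i+y^\top u_T+\sum_{a=0}^{h-1}\Lambda_i^\top A^a(\tilde A-A)A^{h-1-a}F_T+o_P(\delta^{-1}).\tag{14}$$
Since $y\neq0$ forces $A^h\neq0$, Assum. 1 gives $x\ne0$ almost surely. The laws of $x$ and $y$ do not depend on $(N,T)$. Thus both $\delta^2V$ and its reciprocal are $O_P(1)$.

In case (a), only $y^\top u_T$ contributes to the limit. Since $V$ is $\mathcal G_{T-1}$-measurable and $\max_j|\Lambda_j|=o_P(\sqrt N)$, Lem. B.2 applies to $y^\top u_T/\sqrt V$ with $v=1$.

In cases (b) and (c), mark with a star the quantities computed from the $\mathcal R$-measurable approximations in Assum. 6. Then $V_*/V\to1$ in probability. After division by $\sqrt V$, the first two terms of (14) equal $M+o_P(1)$, where
$$M=V_*^{-1/2}\big\{x_*^\top G_*^{-1}\operatorname{avg}_tE_{it}F_t+y_*^\top\Gamma_*^{-1}\operatorname{avg}_jE_{jT}\Lambda_j\big\}.$$
The coefficients of $M$ are predictable and uniformly $o_P(1)$, and the two sums share only the cell $(i,T)$. Lem. B.2 applies with the $\mathcal R$-measurable variable $v=1-\tau_*^2/(TV_*)$.

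By (3), the normalized third term is $\langle D,Z\rangle+o_P(1)$, where $D=O_P(1)$ is $\mathcal R$-measurable and
$$Z=T^{-1/2}\sum_{t=2}^{T-m}\eta_tF_{t-1}^\top\Sigma_F^{-1}.$$
The matrix $Z$ is $\mathcal G_0$-measurable, independent of $\mathcal R$, and has the Gaussian limit in (3). Under that limit, $\langle D,Z\rangle$ has variance $1-v$ given $D$. Condition first on $\mathcal G_0$ and then on $\mathcal R$. Since characteristic functions converge uniformly on compact sets,
$$\mathbb Ee^{\mathrm iz(M+\langle D,Z\rangle)}=\mathbb E\big[e^{-z^2v/2}e^{-z^2(1-v)/2}\big]+o(1)\to e^{-z^2/2}.$$
This proves the theorem. Lems. A.4 and A.5 make every ingredient of $\hat V$ consistent, so $\hat V/V(1/\mathcal I)\to1$ in probability. The corollary follows. ∎

### B.1 Proof of Lem. B.1: No selection bias

It suffices to show $\max_t\mathbb E|S_t|=o(T^{-1/2})$. Indeed, $\|S\|_4^4\le\max_t|S_t|^3\operatorname{avg}_t|S_t|$, and (2) applies.

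For a latent-driven policy, $W$ and all $G_j$ are $\mathcal G_0$-measurable. Then (1) gives $\mathbb E|S_t|^2\le C/(NT)$.

Now consider a data-driven policy. Let $\mathcal D$ be generated by $X,F,U_0$ and the observed outcomes. Fill the unobserved cells with auxiliary independent standard normal variables. Given $(X,F,U_0,\Lambda)$, the filled array has Lebesgue density equal to a factor free of $\Lambda$ times
$$\prod_j\mathcal L_j(\Lambda_j),\qquad\mathcal L_j(\lambda)=\prod_{t:W_{jt}=1}p_\varepsilon(Y_{jt}-\lambda^\top F_t).$$
This follows by multiplying the conditional densities of successive columns, because the assignments are functions of earlier columns and $(X,F,U_0)$. In particular, the $\Lambda_j$ are independent given $\mathcal D$.

Put $Z_j=T^{-1/2}\sum_tE_{jt}F_t$. It is a function of $\Lambda_j$ and $\mathcal D$, and (1) gives $\mathbb E[|Z_j|^2\mid X,\Lambda]\le C$. We have
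$$\sqrt TS_t=\operatorname{avg}_jW_{jt}\Lambda_jZ_j^\top G_j^{-1},$$
where $W_{jt}$ and $G_j^{-1}$ are bounded and $\mathcal D$-measurable. Conditional independence gives
$$\sqrt T\,\mathbb E|S_t|\le C\operatorname{avg}_j\mathbb E\big|\mathbb E[\Lambda_jZ_j^\top\mid\mathcal D]\big|+CN^{-1/2}.\tag{15}$$

Fix $j$ and a measurable function $H$ of the data generating $\mathcal D$, with $|H|\le1$. Condition on $X_j$, and let $\mathbb E_\lambda$ denote expectation when the experiment is run with $\Lambda_j=\lambda$. Since $\psi=\psi_*$, we have $\nabla\mathcal L_j=\mathcal I\sqrt T\,Z_j\mathcal L_j$ almost everywhere. Also, $\mathcal L_j$ is absolutely continuous along lines, and $\mathbb E_\lambda|Z_j|\le C$ for every $\lambda$. For smooth compactly supported $\varphi$, Fubini's theorem and integration by parts therefore give
$$\int\varphi(\lambda)\,\mathbb E_\lambda[HZ_j]\,d\lambda=-\frac1{\mathcal I\sqrt T}\int\nabla\varphi(\lambda)\,\mathbb E_\lambda[H]\,d\lambda .$$

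Let $p_\Lambda(\cdot\mid X_j)$ be the conditional density of $\Lambda_j$. For each coordinate $m$, the last identity yields
$$\big|\mathbb E[H\Lambda_{j,m}Z_j\mid X_j]\big|\le C\inf_\varphi\Big\{\int|\lambda_mp_\Lambda(\lambda\mid X_j)-\varphi(\lambda)|\,d\lambda+T^{-1/2}\int|\nabla\varphi|\Big\}.$$
Take the infimum over a countable $L^1$-dense family containing zero. The right side tends to zero almost surely and is at most $C\,\mathbb E[|\Lambda_j|\mid X_j]$. Its expectation therefore tends to zero, and it depends on neither $H$ nor $j$.

Choosing $H$ as the sign of each entry of $\mathbb E[\Lambda_jZ_j^\top\mid\mathcal D]$ shows that the right side of (15) tends to zero. ∎

### B.2 Proof of Lem. B.2: Conditional martingale CLT

Order the cells by period and then by unit. Set all coefficients to zero from the first cell at which $|c_{jt}|>e_{NT}$ or the cumulative conditional variance exceeds two. If $e_{NT}\to0$ slowly enough, this changes nothing with probability tending to one.

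Let $\chi$ be the characteristic function of $\psi(\varepsilon)$. Then $\prod\chi(zc_{jt})=e^{-z^2v/2}+o_P(1)$, and all partial products are bounded away from zero. The ratio $e^{\mathrm izM}/\prod\chi(zc_{jt})$ is the terminal value of a bounded martingale, so its conditional mean given $\mathcal G_0$ is one. The claim follows. ∎

## C. Proof of Thm. 4.3: Sharp threshold

**The two policies.** Both observe every cell before $T$ and set $W_{iT}=0$. Let $\mathcal H$ be generated by $\Lambda_i$ and all factors and outcomes before $T$. Given $\mathcal H$ and $F_T$, the loadings $\Lambda_j$, $j\ne i$, are independent $\mathcal N(\mu_j,s^2)$, where
$$s^2=\Big(1+\sum_{t<T}F_t^2\Big)^{-1},\qquad\mu_j=s^2\sum_{t<T}F_tY_{jt}.$$
Note that $\sqrt Ts\to1$ in probability. For policy $d\in\{0,1\}$, put
$$\kappa=1+d\,s\operatorname{sgn}(\Lambda_iF_T)\mathbb 1\{s\le1/5\},\qquad p(\mu)=\tfrac12e^{-2\mu^2}.$$
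At time $T$, observe each unit $j\ne i$ independently with probability
$$\pi_j=p(\mu_j)\,\frac{\mathsf n(\Lambda_j;\kappa\mu_j,\kappa^2s^2/2)}{\mathsf n(\Lambda_j;\mu_j,s^2)},$$
where $\mathsf n(\cdot\,;\mu,s^2)$ is the normal density.

To check that $\pi_j\le1$, put $z=(\Lambda_j-\mu_j)/s$ and $m=(\kappa-1)\mu_j/s$. Since $\kappa\in[4/5,6/5]$ and $|m|\le|\mu_j|$, the density ratio is
$$\frac{\sqrt2}{\kappa}\exp\Big\{\frac{z^2}2-\frac{(z-m)^2}{\kappa^2}\Big\}\le2\exp\Big\{\frac{z^2}2-\frac23(z-m)^2\Big\}\le2e^{2m^2}\le\frac1{p(\mu_j)}.$$

**The assumptions hold.** Assum. 3 is immediate. Given $\mathcal H$ and $F_T$, unit $j$ is selected with probability $p(\mu_j)$. If selected, its loading has law $\mathcal N(\kappa\mu_j,\kappa^2s^2/2)$. Hence $\Gamma_T$ has conditional variance $O(1/N)$ and conditional mean
$$N^{-1}\sum_{j\ne i}p(\mu_j)\kappa^2(\mu_j^2+s^2/2).$$
As $\operatorname{avg}_j|\mu_j-\Lambda_j|=o_P(1)$, we get $\Gamma_T\to\mathbb E[p(\Lambda_1)\Lambda_1^2]>0$. Also $G_i\to1$. Assums. 4 and 6 follow.

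**The data are indistinguishable.** Put $\tilde F=\kappa F_T$. Given $\mathcal H$ and $\tilde F$, the last column has the same law under both policies. Units are selected independently with probabilities $p(\mu_j)$, and a selected outcome is
$$\mathcal N\big(\mu_j\tilde F,\ 1+s^2\tilde F^2/2\big).$$
Given $\mathcal H$, the variable $\tilde F$ is $\mathcal N(\phi F_{T-1},1-\phi^2)$ under policy 0. Under policy 1, the two half-lines are rescaled by factors in $[1-s,1+s]$. Since $s\to0$ and $F_{T-1}$ is tight, Scheffé's lemma shows that the conditional total variation distance tends to zero in probability.

We can therefore couple the experiments so that $\mathcal H$, $\tilde F$ and all observed data agree with probability tending to one. On this event, with $\kappa$ taken from policy 1 and $s\le1/5$, the targets satisfy
$$\theta_h^{(0)}-\theta_h^{(1)}=\phi^h\Lambda_i\tilde F(1-1/\kappa)=\phi^h|\Lambda_i\tilde F|\,s/\kappa.\tag{16}$$

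**Conclusion.** Let $Z_d=(\check\theta-\theta_h^{(d)})/\check s$. Both converge to $\mathcal N(0,1)$, and $Z_1\ge Z_0$ with probability tending to one. Since $\mathbb E[\arctan Z_1-\arctan Z_0]\to0$, tightness forces $Z_1-Z_0\to0$ in probability. Under policy 0, $|\Lambda_i\tilde F|$ has a fixed law with no atom at zero. By (16), $\sqrt T\check s\to\infty$ in probability.

If $N/T\not\to0$, then $\delta^{-1}=O(T^{-1/2})$ along a subsequence, which rules out $\check s=O_P(\delta^{-1})$. If $N/T\to0$, Cor. 4.1 supplies the required statistics. ∎

## D. Proof of Prop. 4.1: FOCUS under feedback

FOCUS takes $\hat F$ to be $\sqrt T$ times the leading eigenvector of $\hat\Sigma/T$, where $\hat\Sigma_{st}$ averages $Y_{js}Y_{jt}$ over the units observed in both periods. It then regresses each unit on $\hat F$ and applies Step 4.

For distinct $s,t<T$, we have $\mathbb E(\hat\Sigma_{st}-F_sF_t)^2\le C/N$. Given $F$, units are selected at $T$ independently, with probability at least $\mathbb P(|\varepsilon_{11}|>1)$. The average of $\Lambda_jY_{jT}$ over selected units is $\mu(F_{T-1})F_T+o_P(1)$. For $s<T-1$, the noise $\varepsilon_{js}$ is independent of the last column. Hence
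$$\operatorname{avg}_s\{\hat\Sigma_{sT}-\mu(F_{T-1})F_sF_T\}^2=o_P(1),$$
where the two remaining entries contribute $O_P(1/T)$.

The diagonal and the last row and column have vanishing weight, so $|\hat\Sigma-FF^\top|/T\to0$ in probability. The leading eigenvalue of $\hat\Sigma/T$ tends to one, and $\|\hat F-F\|\to0$ after a choice of sign. It follows that $\hat\Lambda_i\to\Lambda_i$ and $\hat A\to\phi$. The last row of the eigenvector equation gives
$$\hat F_T=\mu(F_{T-1})F_T+o_P(1),$$
which proves the expansion.

For $z\ne0$, the selection probability $\mathbb P(|\lambda z+\varepsilon_{11}|>1)$ is strictly increasing in $|\lambda|$. Therefore $\mu(z)>\mathbb E\Lambda_1^2=1$. ∎
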